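# Edge fluctuations in invariant random-matrix models: The Airy scale as a bound for every weight and most sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the β-ensemble, β > 0, of an arbitrary weight on the real line with infinite support and finite moments. Suppose that the spectrum of size $N$ lies in an interval of length $D$ with probability at least 3/4. We show that, for all but $\delta N$ of the sizes $n\le N$, the largest eigenvalue fluctuates at most on the Airy scale $D(\delta N)^{-2/3}$, with constants that depend only on β. No smoothness, convexity or knowledge of the limiting density is used. At any given size, a bound on the speed at which the edge advances with $n$ yields a tail bound for the integrated density of states with the Tracy–Widom constant $2\beta/3$. The scale and this constant are optimal, and exceptional sizes cannot be avoided. The results are upper bounds, not limit laws.

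## I. Introduction

The eigenvalues $\lambda_1>\dots>\lambda_n$ of an invariant one-matrix model have the joint law

$$
P_n(d\lambda)=\frac1{Z_n}\prod_{i<j}(\lambda_i-\lambda_j)^\beta\prod_{i=1}^n w(d\lambda_i).\tag{1}
$$

For matrices, $\beta=1,2$ or $4$, and $w(dx)=e^{-V(x)}dx$ with a confinement potential $V$. Here $\beta>0$ is arbitrary, and a *weight* is any positive Borel measure $w$ on $\mathbb R$ with infinite support and finite moments of all orders. It may have gaps, atoms or a singular part.

The benchmark at the soft edge is the Gaussian weight $e^{-\beta x^2/4}dx$, for which [1,2]

$$
n^{1/6}(\lambda_1-2\sqrt n)\Rightarrow TW_\beta,\qquad 
\mathbb P(TW_\beta>y)=e^{-(2\beta/3+o(1))y^{3/2}}\quad(y\to\infty).\tag{2}
$$

In terms of the width $D\approx4\sqrt n$ of the spectrum, the fluctuations are of order $Dn^{-2/3}$.

Bowick and Brézin [3] found that the density of states near the edge has a universal shape. Kanzieper and Freilikher [4] derived the Airy correlations for quartic and sextic potentials, and suggested that they persist under strong monotone confinement. Airy statistics have since been proved for polynomial and regular analytic potentials [5], for convex potentials with two Lipschitz derivatives when $\beta=2$ [6], and for all β under smoothness and regularity assumptions [7]. Tail estimates on the scale $n^{-2/3}$ are known for the classical ensembles and for regular analytic potentials [8]. In all these cases the limiting density vanishes like a square root. Without that property the fluctuations can be larger, for instance of order $n^{-2/7}$ at a multicritical edge [9].

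The closest earlier results say that such critical behavior is rare. Kuijlaars and McLaughlin [10] showed that the equilibrium measure of an analytic potential is regular for almost every value of its mass. Colombo and Figalli [11] extended this to $C^{2,\alpha}$ potentials. For general weights at $\beta=2$, concentration of linear statistics is known [12]. We know of no earlier bound on the scale $n^{-2/3}$ that is free of regularity assumptions, even for $\beta=2$.

Our question is therefore this: what part of the Airy laws survives when nothing is assumed about the confinement?

The formulas of Ref. [4] suggest an answer. Let the spectrum fill $[-B,B]$, let $v$ be the displacement of the edge when one level is added, and let $\ell$ be the unit of length in the Airy kernel. Equations (15), (16), (27) and (28) of that paper give

$$
v=\frac1{3B^3},\quad \ell^3=\frac1{18B^5}\quad\text{(quartic)},\qquad 
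v=\frac{16}{15B^5},\quad \ell^3=\frac{128}{225B^9}\quad\text{(sextic)}.
$$

In both cases, with $D=2B$,

$$
\ell^3=v^2D/4.\tag{3}
$$

The potential does not appear in this relation. We show that it persists for every weight as an upper bound on the fluctuations. Over $N$ consecutive sizes the edge travels a distance at most $D$, so typically $v\lesssim D/N$. This produces the exponent $2/3$.

More precisely, call a closed interval of length $D>0$ a *band for size $N$* if it contains all the levels with $P_N$-probability at least $3/4$. Our main result, Theorem 2, gives the following for every weight and every integer $M\ge1$. With at most $4M$ exceptions, the sizes $n\le N$ satisfy

$$
P_n\big(|\lambda_1-\operatorname{median}(\lambda_1)|>yDM^{-2/3}\big)\le Ce^{-cy^{3/2}},\qquad 0\le y\le M^{2/3}.\tag{4}
$$

Throughout, $C$ and $c$ are positive constants that depend only on β. Theorem 3 recovers both Eq. (3) and the constant $2\beta/3$ of Eq. (2).

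The proofs rest on an exact inequality between the sizes $n$ and $n+m$. It is a finite-size counterpart of the comparison between equilibrium measures of different masses [11,13], and Chebyshev polynomials enter it much as they enter the analysis of the Lanczos method [14]. We obtain it by exchanging levels between two spectra, which leaves all the factors $w$ unchanged. The entropy of an exchange is controlled by a variant of the four functions theorem of Ahlswede and Daykin [15]. Halikias, Klartag and Slomka [16] extended that theorem to rules that do not look ahead, and proofs by coupling and entropy appear in Ref. [17]. We need, and prove below, a version in which several rules are averaged.

## II. Discrete confinement

In this section $w$ is carried by finitely many sites $u_1>u_2>\cdots$, each of positive mass. A spectrum is a set $X$ of sites. Put

$$
\Delta(X)=\prod_{u<u'\text{ in }X}(u'-u),\qquad W(X)=\Delta(X)^\beta\prod_{u\in X}w(\{u\}),\qquad \nu_X(x)=\#\big(X\cap(x,\infty)\big).
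$$

For a family $\mathcal A$ of spectra, $W(\mathcal A)$ is the sum of $W$ over $\mathcal A$. The event $\lambda_k>s$ reads $\nu_X(s)\ge k$.

### A. Entropy of an exchange

An *exchange* is a map $(X,Y)\mapsto(X',Y')$ that preserves $X\cap Y$ and $X\cup Y$. It transfers some sites of the symmetric difference from one spectrum to the other. It is *causal* if the decision at each site $u$ depends only on $X\cap[u,\infty)$ and $Y\cap[u,\infty)$. Its *gain* is

$$
G=\log\frac{\Delta(X')\Delta(Y')}{\Delta(X)\Delta(Y)},\qquad\text{so that}\qquad W(X')W(Y')=e^{\beta G}\,W(X)W(Y).
$$

An exchange need not be injective. For causal exchanges this costs nothing.

**Lemma 1.** *Suppose that finitely many causal exchanges, with gains $G_j$, each map $\mathcal A\times\mathcal B$ into $\mathcal A'\times\mathcal B'$. Let $(p_j)$ be a probability vector with $\sum_jp_jG_j\ge\Gamma$ on $\mathcal A\times\mathcal B$. Then*

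$$
W(\mathcal A)W(\mathcal B)\le e^{-\beta\Gamma}\,W(\mathcal A')W(\mathcal B').
$$

*Proof.* We may assume that $\mathcal A$ and $\mathcal B$ are nonempty. Let $X$ and $Y$ be random, with laws proportional to $W$ on $\mathcal A$ and on $\mathcal B$. Write $X_i,Y_i\in\{0,1\}$ for the occupation numbers of $u_i$.

Couple $X$ and $Y$ through independent uniform variables $\theta_i\in[0,1]$. Set $X_i=1$ exactly when $\theta_i<\mathbb P(X_i=1\mid X_1,\dots,X_{i-1})$, and construct $Y_i$ in the same way from the same $\theta_i$. Let $\mathcal F_i$ be generated by the pairs $(X_l,Y_l)$ with $l<i$.

Given $\mathcal F_i$, at most one of the outcomes $(X_i,Y_i)=(1,0)$ and $(0,1)$ has positive probability. Consider any causal exchange. Conditionally on $\mathcal F_i$, the pair $(X_i',Y_i')$ is then either almost surely $(X_i,Y_i)$ or almost surely $(Y_i,X_i)$. Also, $X'_l$ and $Y'_l$ are $\mathcal F_i$-measurable for $l<i$. The chain rule for the Shannon entropy $H$ gives

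$$
\begin{aligned}
H(X')+H(Y')&\ge\sum_i\big[H(X_i'|\mathcal F_i)+H(Y_i'|\mathcal F_i)\big]\\
&=\sum_i\big[H(X_i|\mathcal F_i)+H(Y_i|\mathcal F_i)\big]=H(X)+H(Y).
\end{aligned}
$$

Every random element $Z$ of a family $\mathcal C$ satisfies $H(Z)+\mathbb E\log W(Z)\le\log W(\mathcal C)$, with equality when its law is proportional to $W$. Hence, for each $j$,

$$
\log[W(\mathcal A)W(\mathcal B)]+\beta\,\mathbb EG_j\le\log[W(\mathcal A')W(\mathcal B')].
$$

The coupling does not depend on $j$, so we may average with the weights $p_j$. ∎

### B. Energy of an exchange

Introduce the height functions $h=\nu_X-\nu_Y$ and $h'=\nu_{X'}-\nu_{Y'}$. Both vanish far to the right, and both jump by $\pm1$ at each site of the symmetric difference.

**Lemma 2.** *If $|X'|=|X|$, then*

$$
G=\frac14\iint_{x<y}\frac{(h(x)-h(y))^2-(h'(x)-h'(y))^2}{(x-y)^2}\,dx\,dy.\tag{5}
$$

*In particular, if $h'=h+2\cdot\mathbf 1_A$ for a bounded set $A$, then*

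$$
G=\int_Adx\int_{\mathbb R\setminus A}dy\;\frac{h(y)-h(x)-1}{(x-y)^2}.\tag{6}
$$

*Proof.* Put $\sigma=\mathbf 1_X-\mathbf 1_Y$ and $\tau=\mathbf 1_X+\mathbf 1_Y$. The exponent of $u'-u$ in $\Delta(X)\Delta(Y)$ is $\frac12[\tau(u)\tau(u')+\sigma(u)\sigma(u')]$. An exchange preserves $\tau$. Therefore

$$
G=-\frac12\sum_{u<u'}d(u,u')\log(u'-u),\qquad d(u,u')=\sigma(u)\sigma(u')-\sigma'(u)\sigma'(u').
$$

Since $\sigma^2=\sigma'^2$ and $\sum\sigma=\sum\sigma'$, we have $\sum_{u<u'}d(u,u')=0$.

The numerator in Eq. (5) equals $2\sum_{x<u<u'\le y}d(u,u')$. It vanishes when $(x,y]$ contains at most one site or all the sites, so the integral converges absolutely. Cut it off at $|x|,|y|\le R$ and use

$$
\int_{-R}^udx\int_{u'}^R\frac{dy}{(y-x)^2}=\log\frac R2-\log(u'-u)+o(1).
$$

The terms $\log(R/2)$ cancel, and Eq. (5) follows. Equation (6) follows from $z^2-(z-2)^2=4(z-1)$. ∎

As a first application, take $|X|=n+1$ and $|Y|=n$, and use the causal exchange with $h'=|h|$. Its gain is nonnegative by Eq. (5). It gives $\nu_{X'}=\max(\nu_X,\nu_Y)$ and $\nu_{Y'}=\min(\nu_X,\nu_Y)$. Writing $W_n(\cdot)$ for the mass of an event among spectra of size $n$, Lemma 1 yields the standard monotonicity property

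$$
W_{n+1}(\lambda_k\le s)\,W_n(\lambda_k>s)\le W_{n+1}(\lambda_k>s)\,W_n(\lambda_k\le s).\tag{7}
$$

The rest of this section makes this property quantitative.

### C. Reduction to $m+1$ points

Fix $a<t<s$ and integers $1\le k\le n$ and $m\ge1$. Define $\gamma>0$ and $\kappa$ by

$$
\cosh\gamma=1+2\,\frac{s-t}{t-a},\qquad \kappa=m\gamma.\tag{8}
$$

We use the families

$$
\begin{aligned}
\mathcal A&=\{X:\ |X|=n+m,\ X\subset[a,\infty),\ \nu_X(t)<k\},&\mathcal B&=\{Y:\ |Y|=n,\ \nu_Y(s)\ge k\},\\
\mathcal A'&=\{X:\ |X|=n+m,\ \nu_X(s)\ge1\},&\mathcal B'&=\{Y:\ |Y|=n,\ \nu_Y(s)\ge k-1\}.
\end{aligned}
$$

For $j=0,\dots,m$, the $j$th exchange transfers the following sites:

- a site $u\le s$, if $h$ jumps there between the values $j-1$ and $j$, in either direction;
- a site $u>s$, if $h$ jumps there between the values $-1$ and $0$, in either direction.

These exchanges are causal.

Let $(X,Y)\in\mathcal A\times\mathcal B$. Then $h\le-1$ on $[t,s]$ and $h\ge m$ on $(-\infty,a)$. The sets $S_j=\{x\le s:\ h(x)<j\}$ therefore satisfy

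$$
[t,s]\subset S_0\subset S_1\subset\dots\subset S_m\subset[a,s].
$$

Since $h\le-1$ in a neighborhood of $s$, the $j$th exchange produces

$$
h'=h+2\cdot\mathbf 1_{A_j},\qquad A_j=S_j\cup\{x>s:\ h(x)<0\}.
$$

The set $A_j$ is bounded, so the sizes of the two spectra are preserved. It contains $s$, so $\nu_X(s)$ rises by one and $\nu_Y(s)$ falls by one. Thus every one of these exchanges maps $\mathcal A\times\mathcal B$ into $\mathcal A'\times\mathcal B'$.

We now replace each set $S_j$ by a single number,

$$
\xi_j=\log(s-t)+\int_{S_j\setminus[t,s]}\frac{dx}{s-x}.
$$

Because $h$ moves by unit steps, it takes each of the values $0,\dots,m-1$ on an interval to the left of $t$. Hence

$$
\log(s-t)\le\xi_0<\xi_1<\dots<\xi_m\le\log(s-a).\tag{9}
$$

To estimate the gain $G_j$, split the integral (6) into three parts.

*(i) The part $x>s$.* Here $h(x)\le-1$, while $h(y)\ge0$ for every $y\notin A_j$. This part is nonnegative.

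*(ii) The part $x\in S_j$, $y>s$.* Here $h(y)\ge0$, so the numerator is at least $-(h(x)+1)_+$. For $x\in S_j$, the quantity $(h(x)+1)_+$ is the number of indices $0\le i<j$ with $x\notin S_i$. Since $\int_s^\infty(y-x)^{-2}dy=1/(s-x)$, this part is at least

$$
-\sum_{i<j}(\xi_j-\xi_i).
$$

*(iii) The part $x\in S_j$, $y\in(-\infty,s]\setminus S_j$.* There are $h(y)-h(x)$ integers $i$ with $h(x)<i\le h(y)$, and $j$ is one of them. So the numerator is at least the number of indices $i\in\{0,\dots,m\}\setminus\{j\}$ with $x\in S_i$ and $y\notin S_i$. This part is therefore at least

$$
\sum_{i<j}I_{ij}+\sum_{i>j}I_{ji},\qquad\text{where}\quad I_{ij}=\int_{S_i}dx\int_{(-\infty,s]\setminus S_j}\frac{dy}{(x-y)^2}\quad(i<j).
$$

We bound $I_{ij}$ by a monotone rearrangement argument (cf. Ref. [18]). Substitute $x=s-e^\xi$ and $y=s-e^{\xi+r}$. Then $dx\,dy/(x-y)^2$ becomes $K(r)\,d\xi\,dr$, with $K(r)=e^r/(e^r-1)^2$.

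Let $E_i$ be the image of $S_i$ in the variable $\xi$. The function $\mathbf 1_{E_i}-\mathbf 1_{(-\infty,\xi_i]}$ has compact support and integral zero. Consequently

$$
\int\mathbf 1_{E_i}(\xi)\big[1-\mathbf 1_{E_j}(\xi+r)\big]d\xi\ \ge\ \int\big[\mathbf 1_{E_i}(\xi)-\mathbf 1_{E_j}(\xi+r)\big]d\xi\ =\ r-(\xi_j-\xi_i).
$$

Keeping only the range $r>\xi_j-\xi_i$, we get

$$
I_{ij}\ge\int_{\xi_j-\xi_i}^\infty(r-\xi_j+\xi_i)K(r)\,dr=-\log\big(1-e^{\xi_i-\xi_j}\big).
$$

Adding the three parts gives

$$
G_j\ge g_j(\xi):=-\sum_{i\ne j}\log\big|1-e^{\xi_j-\xi_i}\big|.\tag{10}
$$

The right-hand side no longer involves $n$, $k$ or the sites. In fact $e^{g_j}=|\mathcal L_j(s)|$, where $\mathcal L_j$ is the $j$th Lagrange basis polynomial for the $m+1$ nodes $s-e^{\xi_i}$.

### D. The Chebyshev points

Let $c_j=\cos(j\pi/m)$, and put $\delta_0=\delta_m=\frac12$ and $\delta_j=1$ otherwise. Define $\xi^*$ by

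$$
e^{\xi_j^*}=\tfrac12(t-a)(\cosh\gamma-c_j).
$$

The corresponding nodes are the extremal points of the Chebyshev polynomial $T_m$, transplanted to $[a,t]$. In particular, $\xi_0^*=\log(s-t)$ and $\xi_m^*=\log(s-a)$.

The $c_j$ are the zeros of $\omega(x)=(1-x^2)T_m'(x)$. The Chebyshev differential equation gives $\omega'=-xT_m'-m^2T_m$, so that $|\omega'(c_j)|=m^2/\delta_j$. It follows that

$$
e^{g_j(\xi^*)}=p_j\cosh\kappa,\qquad p_j:=\frac{\delta_j\sinh\gamma\,\tanh\kappa}{m(\cosh\gamma-c_j)}.\tag{11}
$$

The sign of $\mathcal L_j(s)$ is $(-1)^j=T_m(c_j)$. Interpolating $T_m$ and evaluating at $\cosh\gamma$ therefore shows that $\sum_jp_j=1$.

With these $p_j$ fixed, we claim that $\Phi(\xi)=\sum_jp_jg_j(\xi)$ attains its minimum on the set (9) at $\xi^*$. The function $-\log|1-e^r|$ has second derivative $K(r)>0$ for $r\neq0$, so $\Phi$ is convex on ordered vectors. With $z_i=e^{\xi_i}$,

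$$
\frac{\partial\Phi}{\partial\xi_i}=\sum_{j\ne i}\frac{p_iz_i+p_jz_j}{z_j-z_i}.
$$

This is positive for $i=0$ and negative for $i=m$. At $\xi^*$ the products $p_jz_j$ are proportional to $\delta_j$. So for $0<i<m$ the derivative at $\xi^*$ is proportional to

$$
\sum_{j\ne i}\frac{1+\delta_j}{c_i-c_j}=\frac{T_m'''(c_i)}{T_m''(c_i)}-\frac{3c_i}{1-c_i^2}=0.
$$

The last equality uses $(1-x^2)T_m'''-3xT_m''+(m^2-1)T_m'=0$. By Eq. (9), $\xi_0\ge\xi_0^*$ and $\xi_m\le\xi_m^*$. The supporting plane of $\Phi$ at $\xi^*$ now proves the claim. Combining it with Eqs. (10) and (11), we find on $\mathcal A\times\mathcal B$

$$
\sum_jp_jG_j\ge\Phi(\xi^*)=\log\cosh\kappa-H(p),\qquad H(p)=-\sum_jp_j\log p_j.\tag{12}
$$

It remains to check that

$$
H(p)\le\log(1+\kappa)+10.\tag{13}
$$

If $\gamma\ge1$, then $H(p)\le\log(m+1)\le\log(1+\kappa)$. If $\gamma<1$, then $\sinh\gamma\le2\gamma$ and $\cosh\gamma-c_j\ge2j^2/m^2$, so $p_j\le\kappa/j^2$ for $j\ge1$. Put $b=1+\kappa$. Splitting the sum at $j=b$ gives

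$$
\sum_jp_j\sqrt{j/b}\le1+\sqrt b\sum_{j>b}j^{-3/2}\le4.
$$

The numbers $q_j=b/[(j+b)(j+b+1)]$, $j\ge0$, sum to one. Using $\log(2+x)\le1+\sqrt x$, we obtain

$$
H(p)\le-\sum_jp_j\log q_j\le\log b+2\sum_jp_j\log(2+j/b)\le\log b+10.
$$

This proves Eq. (13). Lemma 1, together with Eqs. (12) and (13), gives the result of this section:

$$
W(\mathcal A)W(\mathcal B)\le\varepsilon(\kappa)\,W(\mathcal A')W(\mathcal B'),\qquad \varepsilon(\kappa)=\big[2e^{10}(1+\kappa)e^{-\kappa}\big]^\beta.\tag{14}
$$

## III. Arbitrary confinement

### A. Comparison of two sizes

Now let $w$ be any weight. For $R\ge1$, choose a measurable map $\varphi_R$ from $[-R,R]$ to a finite set. We require that it move points by at most $1/R$, and that it keep each point within its cell of the partition $(-\infty,a)$, $[a,t]$, $(t,s]$, $(s,\infty)$.

Equations (7) and (14) hold for the image of $w|_{[-R,R]}$ under $\varphi_R$. The events in those equations depend only on the numbers of levels in the four cells. Since $w$ has finite moments, their unnormalized masses converge as $R\to\infty$, by dominated convergence. Dividing by the partition functions, we obtain the following statement, in which $\lambda_0=+\infty$ and $\lambda_{\min}$ is the lowest level.

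**Theorem 1.** *Let $\beta>0$, let $w$ be a weight, and let $1\le k\le n$. Then $P_n(\lambda_k>s)$ is nondecreasing in $n$. Moreover, for $m\ge1$ and $a<t<s$,*

$$
P_n(\lambda_k>s)\;P_{n+m}(\lambda_k\le t,\ \lambda_{\min}\ge a)\ \le\ \varepsilon(\kappa)\;P_n(\lambda_{k-1}>s)\;P_{n+m}(\lambda_1>s),\tag{15}
$$

*with $\kappa$ and $\varepsilon$ given by Eqs. (8) and (14).*

A cruder form will often suffice. We have $1+\kappa\le2e^{\kappa/2}$ and $e^{\gamma/2}\ge1+\sqrt{(s-t)/(t-a)}$. Hence

$$
P_n(\lambda_k>s)\;P_{n+m}(\lambda_k\le t,\ \lambda_{\min}\ge a)\le C\left(1+\sqrt{\frac{s-t}{t-a}}\right)^{-\beta m}.\tag{16}
$$

With $C\ge1$, this also holds trivially for $m=0$.

### B. Fluctuations for most sizes

Fix $k\le N$ and an integer $M\ge1$. After a translation, let $[0,D]$ be a band for size $N$. For $k\le n\le N$, define the median

$$
b_n=\min\{t:\ P_n(\lambda_k\le t)\ge\tfrac12\}.
$$

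Apply the monotonicity in Theorem 1 to $w$ and to its mirror image. For all $n\le N$ it gives

$$
P_n(\lambda_1>D)\le\tfrac14,\qquad P_n(\lambda_{\min}<0)\le\tfrac14.\tag{17}
$$

It also follows that $0\le b_k\le b_{k+1}\le\dots\le b_N\le D$.

Call a size $n$ *good* if $k+M\le n\le N-M$ and

$$
|b_{n'}-b_n|\le\frac DM\,|n'-n|\qquad\text{for all }k\le n'\le N.\tag{18}
$$

At most $4M$ sizes fail to be good. To see this, take the smallest $n$ that violates Eq. (18) with some $n'>n$, remove $[n,n')$, and repeat from $n'$ onward. The removed intervals are disjoint, and the median grows across each by more than $D/M$ times its length. Their total length is therefore less than $M$. The same argument applies to violations with $n'<n$. The restriction on the range of $n$ removes at most $2M$ further sizes.

Let $n$ be good. We estimate $P_n(|\lambda_k-b_n|>x)$ in two ranges of $x$.

*The range $x\ge2D$.* Use Eq. (16) for the largest level, with $a=0$, $t=D$, $s=D+r$ and $m=N-n\ge M$. Together with its mirror image, it gives for every $r>0$

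$$
P_n(\lambda_1>D+r)+P_n(\lambda_{\min}<-r)\le C\big(1+\sqrt{r/D}\big)^{-\beta M}.\tag{19}
$$

If $|\lambda_k-b_n|>x$, one of these two events occurs with $r=x/2$. Since $(1+\sqrt{q/2})^6\ge1+q^{3/2}$ for $q\geq 0$, the probability is at most $C[1+(x/D)^{3/2}]^{-\beta M/6}$.

*The range $0<x<2D$.* Put $m=\lfloor Mx/(2D)\rfloor\le M$. By Eq. (18),

$$
b_{n+m}\le b_n+x/2,\qquad b_{n-m}\ge b_n-x/2.
$$

For the upper tail, take $a=0$, $t=b_n+x/2$ and $s=b_n+x$ in Eq. (16). The second probability there is at least $\frac12-\frac14$ by Eq. (17), and $t-a\le2D$. Hence

$$
P_n(\lambda_k>b_n+x)\le C\big(1+\sqrt{x/(4D)}\big)^{-\beta m}.
$$

For the lower tail, apply Eq. (16) to the sizes $n-m$ and $n$, with $a=-3D$, $t=b_n-x$ and $s=b_n-2x/3$. Since $s<b_{n-m}$, the first probability is at least $\frac12$. Also $0<t-a\le4D$. Using Eq. (19) with $r=3D$ to remove the condition on $\lambda_{\min}$, we get

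$$
P_n(\lambda_k\le b_n-x)\le C\big(1+\sqrt{x/(12D)}\big)^{-\beta m}+C\,2^{-\beta M}.
$$

We have $m\ge Mx/(2D)-1$ and $x<2D$. Both tails are thus at most $C\exp[-cM(x/D)^{3/2}]$, which is at most $C[1+(x/D)^{3/2}]^{-cM}$. We have proved the main result.

**Theorem 2.** *For each $\beta>0$ there are constants $C,c>0$ with the following property. Let $w$ be any weight, let $1\le k\le N$, let $D$ be the length of a band for size $N$, and let $M\ge1$ be an integer. Then, with at most $4M$ exceptions, every size $n\in\{k,\dots,N\}$ satisfies*

$$
P_n\big(|\lambda_k-b_n|>x\big)\le C\big[1+(x/D)^{3/2}\big]^{-cM}\qquad\text{for all }x>0,\tag{20}
$$

*where $b_n$ is the median of $\lambda_k$ under $P_n$.*

Equation (4) is the case $k=1$, $x\le D$. Integrating Eq. (20) shows that, once $M\ge2/c$, the same sizes satisfy

$$
\operatorname{Var}_n(\lambda_k)\le CD^2M^{-4/3}.\tag{21}
$$

There is also a form with no exceptional set. Fix $0<x\le D$, and apply the theorem with $M_i=2^i\lceil(D/x)^{3/2}\rceil$ for $i\ge0$. At most $4M_i$ sizes have $P_n(|\lambda_k-b_n|>x)>Ce^{-c2^i}$. Summing over $i$ gives

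$$
\sum_{n=k}^NP_n\big(|\lambda_k-b_n|>x\big)\le C\,(D/x)^{3/2}.\tag{22}
$$

If $w$ is supported in an interval of length $D$, the sum in Eq. (22) may be taken over all $n\ge k$.

### C. Tail of the density of states

Iterating Eq. (15) recovers the exact Airy constant. Fix a size $n$ and numbers $b\in\mathbb R$ and $D,v>0$. Define $\ell$ by Eq. (3), and let $x=y\ell\le D$ with $y$ large. Assume that the edge advances with speed at most $v$, in the sense that

$$
P_{n+j}\big(\text{all levels lie in }[b-D,\ b+vj]\big)\ge\tfrac12\qquad\text{for all integers }0\le j\le y\ell/v.\tag{23}
$$

Put $a=b-D$, $s=b+x$ and $J=x/v$. Equation (8) is equivalent to $\tanh^2(\gamma/2)=(s-t)/(s-a)$. For $t=b+vj$ with $0\le j<J$, it therefore gives

$$
\gamma\ge f(j):=2\sqrt{\frac{x-vj}{D+x}}.
$$

By Eq. (3),

$$
\Lambda:=\int_0^Jf(j)\,dj=\frac23Jf(0)=\frac23\,\frac{y^{3/2}}{\sqrt{1+x/D}}.
$$

Choose the step $m=\lceil Jy^{-3/4}\rceil$. Let $L$ be the largest integer with $Lm<J$, and set $\kappa_i=mf(im)$. Since $f$ decreases and $f(0)\le2$,

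$$
L\le y^{3/4},\qquad\kappa_i\le mf(0)\le y^{3/4}+2,\qquad\sum_{i=1}^L\kappa_i\ge\Lambda-mf(0).
$$

The function $\varepsilon$ is decreasing. So Eq. (15) with $k=1$ and $t=b+vim$, together with Eq. (23), gives

$$
P_{n+(i-1)m}(\lambda_1>s)\le2\varepsilon(\kappa_i)\,P_{n+im}(\lambda_1>s),\qquad1\le i\le L.
$$

Multiplying these inequalities yields

$$
P_n(\lambda_1>s)\le\exp\big(-\beta\Lambda+Cy^{3/4}\log y\big).
$$

The other levels change this bound by at most a factor of two. Indeed, $Jf(0)\ge y^{3/2}/\sqrt2$, so for large $y$ we have $m\le J/2$ and $\kappa_1\ge y^{3/4}/2$. Then $2\varepsilon(\kappa_1)\le\frac12$. Equation (15) with $t=b+vm$ now gives $P_n(\lambda_k>s)\le\frac12P_n(\lambda_{k-1}>s)$. Summing over $k$, we arrive at the following result.

**Theorem 3.** *For each $\beta>0$ there are constants $y_0$ and $C$ with the following property. Let $w$ be any weight, let $\ell=(v^2D/4)^{1/3}$ and $y_0\le y\le D/\ell$, and assume Eq. (23). Then*

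$$
\mathbb E_n\,\#\{i:\ \lambda_i>b+y\ell\}\le\exp\left(-\frac{2\beta}3\,\frac{y^{3/2}}{\sqrt{1+y\ell/D}}+Cy^{3/4}\log y\right).\tag{24}
$$

Condition (23) holds automatically for most sizes. Let $[0,D]$ be a band for size $N$, and let $q_n\in[0,D]$ be the $\frac34$-quantile of $\lambda_1$ under $P_n$. By the covering argument after Eq. (18), all but $2M$ of the sizes $n\le N$ satisfy $n\le N-M$ and $q_{n+j}\le q_n+jD/M$ for $0\le j\le M$. For those sizes, Eq. (17) shows that Eq. (23) holds with

$$
b=q_n,\qquad v=D/M,\qquad \ell=D(2M)^{-2/3},
$$

for every $y\le D/\ell$.

## IV. Rough and Gaussian confinement potentials

To apply Theorem 2 one needs only a crude bound on the width of the spectrum. Let $w=e^{-V}dx$ with $V$ measurable. For real $\lambda$, the mean of $\log|y-\lambda|$ over $y\in[-R,R]$ is at least $\log\max(R,|\lambda|)-1$. By Jensen's inequality, every real-rooted polynomial $Q$ of degree less than $N$ then satisfies

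$$
|Q(x)|^\beta\le\big[e(1+|x|/R)\big]^{\beta N}\frac1{2R}\int_{-R}^R|Q(y)|^\beta\,dy.
$$

Apply this to the conditional law of one unordered level given the others. The density of states $\rho_N$, normalized to total mass $N$, obeys

$$
\rho_N(x)\le\frac N{2R}\big[e(1+|x|/R)\big]^{\beta N}\exp\Big(\sup_{[-R,R]}V-V(x)\Big).
$$

Take $R=N^{1/\alpha}$ in case (a) below. In case (b), take $R=1$ and replace $V$ by $NV$. In both cases, for a sufficiently large constant $A$ and all large $N$, the integral of $\rho_N$ over $|x|>AR$ is at most $\frac14$. So $[-AR,AR]$ is a band. Equation (21) with $M=\lfloor\delta N/4\rfloor$ gives the following.

**Corollary.** *Let $V$ be measurable, let $0<\delta<1$, and let $N$ be sufficiently large in terms of $\beta$, $V$ and $\delta$. Each of the following bounds holds for all but $\delta N$ of the sizes $n\le N$, with a constant $C'$ that depends only on $\beta$ and $V$.*

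*(a) Let $w=e^{-V}dx$, where $c_1|x|^\alpha-c_2\le V(x)\le c_2(1+|x|^\alpha)$ for some $\alpha,c_1,c_2>0$. Then the standard deviation of $\lambda_1$ is at most $C'\delta^{-2/3}N^{1/\alpha-2/3}$.*

*(b) Let $w=e^{-NV}dx$, where $V$ is locally bounded and $V(x)/\log|x|\to\infty$ as $|x|\to\infty$. Then the standard deviation of $\lambda_1$ is at most $C'\delta^{-2/3}N^{-2/3}$.*

For $\alpha=4$ and $\alpha=6$, part (a) gives $N^{-5/12}$ and $N^{-1/2}$, the two scales found in Ref. [4]. It requires neither continuity nor monotonicity of $V$, and it includes weak confinement, $\alpha<1$.

We finish with three examples that show the limits of any improvement.

*The scale in Theorem 2 is optimal.* Restrict the Gaussian weight to $|x|\le3\sqrt{10M}$, so that $D=6\sqrt{10M}$ serves for every $N\ge10M$. For $5M\le n\le10M$, the restriction conditions on an event whose probability tends to one as $M\to\infty$. By Eq. (2), for large $M$ all these sizes have fluctuations of order $M^{-1/6}$, that is, of order $DM^{-2/3}$. There are more than $4M$ of them. The same example shows that the exponent $3/2$ in Eq. (22) cannot be lowered.

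*The constant in Theorem 3 is optimal.* For the Gaussian weight, take $b=2\sqrt n+An^{-1/6}$, $v=n^{-1/2}$ and $D=4\sqrt n+1$. Then $\ell\sim n^{-1/6}$. Fix $A$ large, depending on β. By Eq. (2) and symmetry, Eq. (23) holds for each fixed $y$ and all large $n$. A constant larger than $2\beta/3$ in Eq. (24) would thus contradict the tail of $TW_\beta$ in Eq. (2).

*Any prescribed size can be exceptional.* Let $w$ be Lebesgue measure on $[0,1]$ plus an atom at $2$. Given $n$, the mass of the atom can be chosen so that $P_n(\lambda_1=2)=\frac12$. At that size the fluctuations are comparable to the width of the whole spectrum.

## V. Concluding remarks

We have shown that the exponent $2/3$ bounds the edge fluctuations of every ensemble (1) at most matrix sizes, for every $\beta>0$ and with no logarithmic loss. The bound comes from level repulsion alone. The weight cancels in the comparison (15), and enters the results only through the width of the spectrum and the motion of its edge. In the two respects examined in Sec. IV, the scale and the upper-tail constant, the Gaussian ensemble is a worst case.

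We do not prove convergence to the Airy laws, and it fails in this generality: a hard wall, for example, makes the fluctuations much smaller. Our lower tail has exponent $3/2$, rather than the exponent $3$ of the Tracy–Widom law. Finally, the exceptional sizes depend on the weight and on $k$, and Theorem 2 counts them without locating them. In particular, part (b) of the Corollary makes no claim about the single size $n=N$.
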